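# Nearly Linear Time Sampling of the Gibbs Posterior with the Quantile GMM Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs posterior built from the GMM (generalized method of moments) risk of quantile regression has a discontinuous and nonadditive energy. We show that it can be sampled in time nearly linear in the size of the data. With $n$ observations and $(\log n)^5\le p\le n/(\log n)^{100}$ parameters, a draw with expected total variation error $n^{-A}$, for any fixed $A$, costs $np$ operations times a power of $\log n$. We assume a well identified model, a sub-Gaussian design in which half of the regressors have a suitably bounded joint density, a bounded Lipschitz conditional density of the response, and a uniform or truncated normal prior. Ordinary quantile regression needs no starting value. With $O(p)$ instruments, we require a pilot estimate with error at most $1/\log n$. The proof rests on a structural result: under the same conditions, the posterior expectation of any nonrandom bounded function agrees, beyond all polynomial orders, with its expectation under one strongly log-concave distribution.

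## 1 Introduction

The Gibbs posterior turns an empirical risk $R_n$ and a prior $\pi$ into the distribution

$$Q(\mathrm d\theta)=\frac{e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta)}{\int_\Theta e^{-\lambda R_n(\theta')}\pi(\mathrm d\theta')},\qquad \lambda=n\psi, \tag{1}$$

where $\psi>0$ is a constant. Chernozhukov and Hong (2003) advocated it on computational grounds: a criterion that is hard to minimize may still be possible to simulate from. The standard example is the GMM risk of quantile regression. For iid data $D_i=(Y_i,X_i,Z_i)$, with regressors $X_i\in\Re^p$, instruments $Z_i\in\Re^q$ and a fixed $\tau\in(0,1)$, it is

$$R_n(\theta)=\|\bar g(\theta)\|^2,\qquad \bar g(\theta)=\frac1n\sum_{i=1}^ng(D_i,\theta),\qquad g(D,\theta)=Z\,[I(Y\le X^\top\theta)-\tau]. \tag{2}$$

Ordinary quantile regression is the case $Z=X$.

The computational theory of (1)–(2) has lagged behind its statistical theory. Belloni and Chernozhukov (2009) proved that a Metropolis walk needs $O(p^2)$ evaluations of $R_n$ after burn-in. Their argument approximates the energy uniformly by a quadratic, and needs roughly $p=o(n^{1/4})$. Li, Jiang and Tanner (2014) showed that a draw from $Q$ has nearly optimal risk up to $p=o(n^{1/2}/\log n)$, without any normal approximation. Their result leaves open whether such a draw can be produced.

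Later work that we know of addresses other targets. Tang and Yang (2024) bound the mixing time of a Langevin algorithm by about $p^{1/3}$ for nearly Gaussian posteriors, with applications to additive risks. Zhao and Tang (2026a, 2026b) reduce the cost of a Metropolis step by subsampling. Kaplan and Sun (2017), Chen and Lee (2018) and Zhu (2018) compute point estimates for the instrumental model.

A heuristic count shows the difficulty. About $\sqrt{np}$ of the hyperplanes $Y_i=X_i^\top\theta$ cut through the bulk of $Q$, and the energy jumps by about $\sqrt{p/n}$ across each. The squared jumps add up to $(p^3/n)^{1/2}$. In high dimension they cannot be treated as a small perturbation.

This paper makes three contributions.

1. We give an algorithm that samples the unsmoothed posterior (1)–(2) in total variation, at the cost of a polylogarithmic number of evaluations of $R_n$. It covers $(\log n)^5\le p\le n/(\log n)^{100}$, under the identification, design and prior conditions Q1–Q5 below. When $Z\ne X$, it needs a pilot estimate with error at most $1/\log n$.

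2. Under the same conditions, we show that $Q$ has a strongly log-concave counterpart. The two distributions give any nonrandom bounded function the same expectation, up to a mean error $O(e^{-c(\log n)^2})$.

3. We derive two general inequalities behind these results. The first says that a discontinuity in a random direction can be smoothed at almost no cost. The second bounds the time derivatives of a stationary Hamiltonian trajectory with constants free of the dimension.

Several ingredients are borrowed. Sampling through increasingly precise noisy observations is stochastic localization (Eldan 2013; El Alaoui, Montanari and Sellke 2022; see also Saremi, Park and Bach 2024). Our kernel is of the flat-top type of Politis and Romano (1999). We combine Lindeberg replacement with the cavity method (Talagrand 2011), and split a Gaussian weight in the spirit of Bauerschmidt and Bodineau (2019). Hamiltonian Monte Carlo with polynomial collocation is due to Lee, Song and Vempala (2018).

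Section 2 gives the general inequalities for smoothing, and Section 3 applies them to the GMM risk. Section 4 gives the general inequalities for Hamiltonian dynamics, and Section 5 applies them to obtain the sampler. Section 6 contains a discussion. The proofs specific to the GMM risk are in the appendix.

Throughout, $\ell=\log n$ and $n$ is sufficiently large. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $d_{TV}$ for total variation distance. Positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. We write $n^{-\omega(1)}$ for one that is eventually smaller than every power of $1/n$. A density $e^{-H}$ is *$m$-strongly log-concave* if $H(x)-m\|x\|^2/2$ is convex.

## 2 General inequalities for smoothing

We will replace indicators by the smooth step

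$$S(x)=\int_{-\infty}^xk(u)\,\mathrm du,\qquad k(u)=\frac{\sin 2u}{\pi u}\prod_{j\ge1}\frac{\sin(u/(2j^2))}{u/(2j^2)}.$$

The Fourier transform $\hat k$ is the indicator of $[-2,2]$ convolved with a probability measure on $[-1,1]$. Thus $0\le\hat k\le1$, and $\hat k=1$ on $[-1,1]$. The bound $|\sin\zeta/\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min(1,1/|\zeta|)$ gives

$$|k(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}\qquad\text{for complex }\zeta\text{ with }|\mathrm{Im}\,\zeta|\le1. \tag{3}$$

**Proposition 1.** *Let $X\in\Re^d$ have a density bounded by $K^d$. For any nonrandom $\nu\in L^1\cap L^\infty(\Re^d)$, any $b>0$ and any $1\le L\le d/2$,*

$$\mathrm E\sup_t\Big|\int\Big[I(X^\top\theta\ge t)-S\Big(\frac{X^\top\theta-t}b\Big)\Big]\nu(\theta)\,\mathrm d\theta\Big|\le e^{-L}\Big[\|\nu\|_1+\big(30Kb\sqrt{L/d}\,\big)^d\|\nu\|_\infty\Big].$$

**Remark 1.** No smoothness of $\nu$ is assumed. A loss of $C^d$ in the bound on $\|\nu\|_\infty$ only changes the permitted bandwidth $b$ by a constant factor. Hence the crude lower bounds on normalizing constants that are used to prove risk bounds are accurate enough here. Fourier analysis of random projections is a classical subject; see Bobkov, Chistyakov and Götze (2023).

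**Proof of Proposition 1:**

Put $m=d/L\ge2$, $m'=m/(m-1)$ and $\hat\nu(\xi)=\int e^{i\xi^\top\theta}\nu(\theta)\mathrm d\theta$. The sharp Hausdorff–Young inequality (Beckner 1975) states that

$$\|\hat\nu\|_m\le(2\pi)^{d/m}\big(m'^{1/m'}/m^{1/m}\big)^{d/2}\|\nu\|_{m'}.$$

We have $m'^{\,m-1}\le e$ and $\|\nu\|_{m'}^m\le\|\nu\|_\infty\|\nu\|_1^{m-1}$. Also $\mathrm E|\hat\nu(uX)|^m\le(K/|u|)^d\|\hat\nu\|_m^m$ for real $u\ne0$. Therefore

$$\mathrm E|\hat\nu(uX)|\le\big(2\pi K\sqrt{e/m}\,/|u|\big)^L\,\|\nu\|_\infty^{1/m}\|\nu\|_1^{1-1/m}.$$

The Fourier transform of $I(x\ge0)-S(x/b)$ has modulus at most $I(|u|\ge1/b)/|u|$. The integral in the proposition is a continuous, integrable function of $t$. By Fourier inversion, its supremum is at most $(2\pi)^{-1}\int_{|u|\ge1/b}|\hat\nu(uX)|\,\mathrm du/|u|$. The expectation of this is at most

$$\frac{e^{-L}}{\pi L}\Big[\big(2\pi e^{3/2}Kb/\sqrt m\big)^d\|\nu\|_\infty\Big]^{1/m}\|\nu\|_1^{1-1/m}.$$

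Finally, $2\pi e^{3/2}<30$, and a weighted geometric mean is at most the sum of its terms. ■

Our smoothed energy will be controlled only at typical points. The next inequality shows that this suffices.

**Proposition 2.** *Let $\mu\propto e^{-H}$ be a probability density on a closed convex set $\mathcal X$, with $H\in C^1$. Let $\chi:\mathcal X\to[0,1]$ be $L$-Lipschitz with bounded support, and let $\mu(\chi<1)\le\delta\le1/2$. Suppose that, for some $m>0$,*

$$H(x')\ge H(x)+\nabla H(x)^\top(x'-x)+\tfrac m2\|x'-x\|^2\qquad\text{whenever }\chi(x)>0,\ x'\in\mathcal X. \tag{4}$$

*Then some $m$-strongly log-concave distribution $\hat\mu$ satisfies $d_{TV}(\mu,\hat\mu)\le(1+2L^2/m)\delta$.*

**Proof of Proposition 2:**

Let $\hat H(x')$ be the supremum of the right side of (4) over $\{x:\chi(x)>0\}$, and let $\hat\mu\propto e^{-\hat H}$ on $\mathcal X$. Then $\hat\mu$ is $m$-strongly log-concave, and $\hat H=H$ on $\{\chi>0\}$. The Poincaré inequality for such measures (Brascamp and Lieb 1976) gives

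$$\hat\mu(\chi=0)\,\hat\mu(\chi=1)\le\mathrm{Var}_{\hat\mu}(\chi)\le\frac1m\int\|\nabla\chi\|^2\mathrm d\hat\mu\le\frac{L^2}m\,\hat\mu(0<\chi<1).$$

The ratio $\hat\mu(0<\chi<1)/\hat\mu(\chi=1)$ is the same as under $\mu$, so it is at most $2\delta$. Hence $\hat\mu(\chi=0)\le2L^2\delta/m$. The two measures have the same conditional law on $\{\chi>0\}$, and the result follows. ■

## 3 Example: A log-concave counterpart of the GMM posterior

We now return to (1)–(2). The distribution of $D$ may change with $n$.

**Theorem 1.** *Suppose that $\ell^5\le p\le n/\ell^{100}$ and that the following conditions hold for a constant $K\ge1$.*

*(Q1) $q\le Kp$. For all unit vectors $e$ and $e'$, the variables $e^\top X$ and $e'^\top Z$ have sub-Gaussian norm at most $K$.*

*(Q2) Some $d\ge p/2$ coordinates of $X$ have a joint density bounded by $K^d$.*

*(Q3) The conditional density $f_Y(y\mid X,Z)$ is bounded by $K$ and is $K$-Lipschitz in $y$.*

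*(Q4) $\mathrm E\,g(D,\theta^*)=0$, and $\|\mathrm E\,g(D,\theta)\|\ge K^{-1}\min(1,\|\theta-\theta^*\|)$ on $\Theta$. The set $\Theta$ contains the ball of radius $1/K$ around $\theta^*$ and lies in the ball of radius $n$ around $0$.*

*(Q5) The prior density is proportional to $e^{-a\|\theta\|^2/2}$ on $\Theta$, where $0\le a\le K$ and $a\|\theta^*\|^2\le Kp$.*

*Then there is a data-dependent, $cn$-strongly log-concave distribution $\hat Q$ such that, for every nonrandom measurable $\phi$ with $|\phi|\le1$,*

$$\mathrm E\Big|\int\phi\,\mathrm dQ-\int\phi\,\mathrm d\hat Q\Big|\le Ce^{-c\ell^2}.$$

**Remark 2.** The theorem covers posterior moments and the posterior distribution function of any fixed contrast. Applied to all first and second moments, it shows that the posterior covariance matrix has operator norm at most $C/n$, except with negligible probability. It does not assert that $d_{TV}(Q,\hat Q)$ is small, because $\phi$ may not depend on the data.

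**Remark 3.** Condition Q2 holds if half of the regressors are independent with bounded densities, or are jointly normal with covariance eigenvalues bounded below. The others may include an intercept and dummy variables. Li, Jiang and Tanner (2014) need no identification for their risk bound, whereas we need Q4.

We now construct the smooth energy that underlies $\hat Q$. For use in Section 5, we allow an extra Gaussian factor with precision $s\ge0$ and center $y$. Put

$$\sigma=\sqrt{p/n},\qquad r=\sqrt{p/(n+s)},\qquad b=r\ell^{-5},\qquad\kappa=\ell^{20},\qquad z_i=\sqrt{2\psi/n}\,Z_i,$$

$$I_i(\theta)=I(Y_i\le X_i^\top\theta),\qquad S_i(\theta)=S\big((X_i^\top\theta-Y_i)/b\big).$$

Then $\lambda R_n=\|v\|^2/2$, where $v=\sum_iz_i(I_i-\tau)$.

Proposition 1 applies to expressions that are linear in an indicator. We should therefore write the weight $e^{-\|v\|^2/2}$ as an affine function of the binary variable $I_i$, and only then substitute $S_i$. Since $S_i$ takes values outside $[0,1]$, this produces signed mixtures. We restore positivity by adding Gaussian noise of size $\kappa$ to the indicator.

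Let $\alpha(t,\beta_1,\beta_2)$ be the solution of

$$(1-t)\int_0^\alpha e^{-\beta_1x-\beta_2x^2/2}\mathrm dx+t\int_0^{\alpha-1}e^{-\beta_1x-\beta_2x^2/2}\mathrm dx=0,\qquad\alpha(t,0,0)=t.$$

By the implicit function theorem, $\alpha$ is analytic for $t$ in any fixed complex disc when $\beta_1,\beta_2$ are small. Let $\varsigma$ be a $C^2$ piecewise polynomial with bounded first and second derivatives, equal to the identity on $[-5\ell,5\ell]$ and bounded by $6\ell$. Define

$$\eta(h,t)=\alpha\big(t,\varsigma(h)/\kappa,\kappa^{-2}\big)-t.$$

For bounded $t$, the function $\eta$ and its derivatives of order at most two are $O(\ell/\kappa)$. Also $\eta(h,0)=\eta(h,1)=0$. With $\Phi$ the standard normal distribution function, the defining equation says that $\xi=\kappa h+t+\eta(h,t)$ satisfies

$$(1-t)\,\Phi(\xi/\kappa)+t\,\Phi((\xi-1)/\kappa)=\Phi(h)\qquad\text{for }|h|\le5\ell. \tag{5}$$

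Given a set $\mathcal A$ of *active* observations, introduce a variable $h_i$ for each $i\in\mathcal A$. Set $\xi_i=\kappa h_i+S_i+\eta(h_i,S_i)$ for $i\in\mathcal A$, and $\xi_i=S_i$ otherwise. Define

$$V=\sum_iz_i(\xi_i-\tau),\qquad M=\Big(\mathrm{Id}-\kappa^2\sum_{i\in\mathcal A}z_iz_i^\top\Big)^{-1},$$

$$H_{s,y,\mathcal A}=\tfrac12V^\top MV+\tfrac12\|h\|^2+\tfrac a2\|\theta\|^2+\tfrac s2\|\theta-y\|^2. \tag{6}$$

The matrix $M$ compensates exactly for the added noise. We regard (6) as a function of $x=(\sqrt{n+s}\,\theta,\,h)$.

## 4 General inequalities for Hamiltonian dynamics

Let $\mu$ be a probability measure on $\Re^N$ whose density on a bounded open set $\Omega$ is proportional to $e^{-H}$, with $H$ smooth there. Let $\zeta\sim N(0,\mathrm{Id})$ be an independent velocity, and let $\|\cdot\|_{L^2}$ refer to the law of $(x,\zeta)$. Differentiation along the flow $\ddot x=-\nabla H(x)$ is the operator $\mathcal L=\zeta^\top\nabla_x-\nabla H^\top\nabla_\zeta$.

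**Proposition 3.** *Let $m\ge1$ be an integer and $\beta\ge1$. Suppose that on $\Omega$,*

$$\|\nabla^j(w^\top\nabla H)\|_F\le\beta^j\|w\|\qquad\text{for all }w\in\Re^N\text{ and }1\le j\le2m. \tag{7}$$

*Then every smooth $u(x)$ with compact support in $\Omega$ satisfies*

$$\|\mathcal L^mu\|_{L^2}\le(32m^2\beta^2)^m\max_{0\le j\le2m}\big\|\,\|\nabla^ju\|_F\big\|_{L^2}.$$

**Remark 4.** The speed $\|\zeta\|$ is of order $\sqrt N$, so a pointwise estimate would lose a factor $N^{m/2}$. Integration by parts avoids this loss. Chen and Gatmiry (2023) used a condition of type (7) on third derivatives. Lee, Song and Vempala (2018) obtained smoothness of trajectories from an incoherence condition on the design.

**Proof of Proposition 3:**

In this proof, $\nabla$ acts on both variables and $|\cdot|$ is the $L^2$ norm of the Frobenius norm. All functions are compactly supported in $x\in\Omega$ and polynomial in $\zeta$, so integration by parts has no boundary terms.

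Let $\mathcal H=H(x)+\|\zeta\|^2/2$ and $U=(-\nabla_\zeta u,\nabla_xu)$. Since $\mathrm{div}\,U=0$, we have $\mathcal Lu=U^\top\nabla\mathcal H-\mathrm{div}\,U$. Two integrations by parts give

$$|\mathcal Lu|^2=\mathrm E\big[\mathrm{tr}\big((\nabla U)^2\big)+U^\top\nabla^2\mathcal H\,U\big]\le|\nabla^2u|^2+\beta|\nabla u|^2.$$

Apply this to each entry of $\nabla^ju$. By the Leibniz rule and (7), for $j\le2m$,

$$|\nabla^j\mathcal Lu|\le|\nabla^{j+2}u|+\sqrt\beta\,|\nabla^{j+1}u|+\sum_{i=1}^j\binom ji\beta^i|\nabla^{j-i+1}u|.$$

Put $\gamma=4m\beta$ and $N_k(u)=\max_{j\le k}\gamma^{-j}|\nabla^ju|$. Since $(1+\beta/\gamma)^{2m}\le2$, the display gives $N_k(\mathcal Lu)\le2\gamma^2N_{k+2}(u)$ for $k\le2m-2$. Iterate this $m$ times. ■

Proposition 3 makes stationary trajectories nearly polynomial over times that do not shrink as a power of the dimension. To use this, set

$$m=\lceil\ell/\sqrt{\log\ell}\,\rceil,\qquad\beta=\ell^{100},\qquad T=(32m^2\beta^2\ell)^{-1}.$$

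Let $\mathcal I$ denote polynomial interpolation at the $m$ Chebyshev nodes of $[0,T]$. Its operator norm for the supremum norm is at most $1+\log m$.

**The routine $\mathrm{HMC}(F,x_0)$.** Start at $x=x_0$ and repeat the following round $\lceil\ell^2/T^2\rceil$ times. Draw $\zeta\sim N(0,\mathrm{Id})$, set $x^0(t)=x+t\zeta$, and compute the polynomials

$$x^{k+1}(t)=x+t\zeta-\int_0^t(t-t')\,\mathcal I[F\circ x^k](t')\,\mathrm dt',\qquad k=0,\dots,m.$$

Then replace $x$ by $x^{m+1}(T)$. In total, the vector field $F$ is evaluated a polylogarithmic number of times.

**Proposition 4.** *Let $N,R\le2n$. Suppose that (7) holds with the above $m$ and $\beta$, and also:*

*(H1) On $\Omega$, $\|x-x_0\|\le R/4$ and $\|\nabla H\|\le R$.*

*(H2) For some $\rho\ge n^{-C}$, the set of points within distance $3\rho$ of $\Omega^c$ has negligible $\mu$-mass.*

*(H3) There are a symmetric matrix $\Sigma$ with eigenvalues in $[c,C]$ and a negligible $\epsilon$ such that, whenever $x\in\Omega$ and $\|x'-x\|\le R$,*

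$$\|F(x')-\nabla H(x)-\Sigma(x'-x)\|\le C\|x'-x\|/\ell+\epsilon.$$

*Then the output of $\mathrm{HMC}(F,x_0)$ can be coupled with a draw from $\mu$ so that their distance is $n^{-\omega(1)}$ with probability $1-n^{-\omega(1)}$.*

**Remark 5.** Only one of the two points in H3 has to lie in $\Omega$. The iterates of the algorithm need not be typical.

**Proof of Proposition 4:**

Start a reference path $x^*$ from $\mu$ and let it follow the exact flow, using the algorithm's velocity at the start of each round. Kill it when it comes within $2\rho$ of $\Omega^c$. The flow conserves volume and energy, so at each time the law of the surviving position and velocity is dominated by $\mu\otimes N(0,\mathrm{Id})$.

A path that is killed must either start in the set in H2 or travel a distance $\rho$ inside it. The expected distance traveled there is negligible. Hence the path survives except with negligible probability, and its final law is within a negligible total variation distance of $\mu$.

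Convolve the indicator of $\{\mathrm{dist}(x,\Omega^c)\ge\rho\}$ with $2m$ smooth product mollifiers, each supported in a ball of radius $\rho/(4m)$. This gives a cutoff $\chi$, compactly supported in $\Omega$, that equals one near the surviving path. It satisfies $\|\nabla^j\chi\|_F\le n^{Cj}$ for $j\le2m$, and its derivatives vanish outside the set in H2.

Since $n^{Cm}=e^{o(\ell^2)}$, Proposition 3 applied to the coordinates of $\chi(x)(x-x_0)$ gives

$$\mathrm E\big[\|\mathrm d^mx^*/\mathrm dt^m\|;\ \text{not killed}\big]\le n^C(32m^2\beta^2)^m.$$

By Taylor's formula, in each round $\nabla H(x^*)=-\ddot x^*$ is uniformly approximated by a polynomial of degree less than $m$, with expected error at most $n^C\ell^{-m}=n^{-\omega(1)}$. So, with probability $1-n^{-\omega(1)}$, its interpolation error is $n^{-\omega(1)}$ in every round. We work on this event.

Within a round, put $e=x-x^*(0)$, $e_k=x^k-x^*$ and $\Delta_k=\sup_t\|e_k(t)-e\|$. By H1, $\Delta_0\le T^2R$. As long as $\|e\|,\Delta_k\le R/2$, condition H3 gives

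$$e_{k+1}(t)=e-\tfrac{t^2}2\Sigma e+O\big(T^2(\log m)(\Delta_k+\|e\|/\ell)\big)+n^{-\omega(1)}.$$

Thus $\Delta_{k+1}\le CT^2\|e\|+\Delta_k/\ell+n^{-\omega(1)}$, and so $\Delta_m\le CT^2\|e\|+n^{-\omega(1)}$. One more use of the display yields

$$\|e_{m+1}(T)\|\le(1-cT^2)\|e\|+n^{-\omega(1)}.$$

Initially $\|e\|\le R/4$, so the bounds by $R/2$ persist. After the last round the error is $n^{-\omega(1)}$. ■

## 5 Example: Sampling the GMM posterior in nearly linear time

One draw from the smooth model reproduces the coarse features of $Q$. To recover the fine features, we repeat the construction at geometrically shrinking scales.

Let $\mathrm{Draw}(s,y,\mathcal A,\theta_0)$ run HMC with $F=\nabla H_{s,y,\mathcal A}$, starting from $\theta=\theta_0$ and $h=0$, and return the $\theta$-component. Fix $A>0$. Put $s_j=(2^j-1)n$, and let $J$ be the first index with $s_J\ge n^{2A+10}$. Given a pilot estimate $\theta_{\rm p}$, the algorithm is as follows.

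1. Compute $\hat\theta=\mathrm{Draw}(0,0,\emptyset,\theta_{\rm p})$ and set $y_0=\hat\theta$.

2. For $j=0,\dots,J-1$, with $s=s_j$ and $r=\sqrt{p/(n+s)}$:
   - Let $\mathcal A=\{i:|Y_i-X_i^\top y_j|\le\ell^3r\}$, doubling the threshold when $j=0$.
   - Compute $\theta=\mathrm{Draw}(s,y_j,\mathcal A,y_j)$ and draw $y'\sim N(\theta,(n+s)^{-1}\mathrm{Id})$.
   - Set $y_{j+1}=(sy_j+(n+s)y')/s_{j+1}$.

3. Return $y_J$.

**Theorem 2.** *Suppose that $\ell^5\le p\le n/\ell^{100}$ and Q1–Q5 hold. Let $\theta_{\rm p}$ be any function of the data, and let $\tilde Q$ be the law of the output given the data. There is an absolute constant $C_1$ such that, for each fixed $A$ and all sufficiently large $n$:*

*(i) the algorithm uses at most $np(\log n)^{C_1}$ operations;*[1]

*(ii) $\mathrm E\,d_{TV}(\tilde Q,Q)\le n^{-A}+P(\|\theta_{\rm p}-\theta^*\|>1/\log n)$;*

*(iii) if $Z=X$, a pilot for which the last probability is negligible can be computed in $np(\log n)^{C_1}$ operations.*

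**Remark 6.** A single evaluation of $R_n$ already costs order $np$. The guarantee of Belloni and Chernozhukov (2009) amounts to order $np^3$ operations after burn-in, for $p$ up to about $n^{1/4}$. Under our conditions, Theorem 2 replaces the extra factor $p^2$ by a power of $\log n$, includes the burn-in, and allows $p$ to be nearly as large as $n$. Their theory covers more general criteria, as well as the dimensions $p<\ell^5$ that we exclude.

## 6 Discussion

We have shown that, under Q1–Q5, the discontinuities of the quantile GMM risk cost only logarithmic factors in posterior computation. Some limitations remain.

1. The powers of $\log n$ are large and have not been optimized. Theorem 2 is an asymptotic complexity result, and we make no claim about practical sample sizes.

2. When $Z\ne X$, the pilot estimate is an assumption. We do not solve the global search problem for instrumental quantile regression.

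3. A nonrandom, well conditioned weight matrix can be absorbed into $Z$. Estimated weight matrices and partially identified models are not covered.

4. Propositions 1–4 do not use the quantile model. They may be useful for other risks built from half-spaces, such as the classification and ranking risks.

**Notes**

[1] An operation is an arithmetic operation or comparison on real numbers, or a standard normal draw. Data-independent constants, such as interpolation weights and Taylor coefficients, are taken as given. The functions $S$ and $\alpha$, their first derivatives, and products with $M$ are computed to negligible error, as described in the proof of Theorem 2.

## Appendix

This appendix proves Theorems 1 and 2 through five lemmas, all under the hypotheses of Theorem 1. Note that $\sigma\le\ell^{-50}$.

The letter $\epsilon$ denotes a negligible quantity that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Markov's inequality, a nonnegative variable with negligible mean is negligible w.o.p. We freely take union bounds over polynomially many such events.

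For an index set $\mathcal J$, let $X_{\mathcal J}$ be the matrix with columns $X_i$, $i\in\mathcal J$, and similarly for other vectors. Put $B=\{\theta:\|\theta-\theta^*\|\le\ell\sigma\}$ and $z_*=(c_*/\sqrt n)^p$, where $c_*>0$ is a sufficiently small constant.

**Lemma 1.** *(i) The following event $\mathcal E$ holds w.o.p.: for all $\mathcal J$, all $\theta\in\Re^p$ and all $t>0$,*

$$\|X_{\mathcal J}\|^2+\|Z_{\mathcal J}\|^2\le C(p+|\mathcal J|\ell),\qquad\#\{i:|Y_i-X_i^\top\theta|\le t\}\le C(nt+p\ell).$$

*(ii) For each fixed $\psi>0$, w.o.p.,*

$$\int_Be^{-\psi nR_n-a\|\theta\|^2/2}\mathrm d\theta\ge z_*,\qquad\int_{\Theta\cap\{\|\theta-\theta^*\|\ge\ell\sigma/4\}}e^{-\psi nR_n}\mathrm d\theta\le e^{-cp\ell^2}z_*.$$

**Proof of Lemma 1:**

For (i): Given $\mathcal J$ and a unit vector $e$, Q1 gives $\sum_{\mathcal J}(e^\top X_i)^2\le C(|\mathcal J|+x)$ with probability at least $1-e^{-x}$. The same holds for $Z$. Take a union bound over $1/4$-nets of the spheres and over $\mathcal J$.

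The slabs $\{|Y-X^\top\theta|\le t\}$ have probability at most $2Kt$ and form a class of VC dimension $O(p)$. For such a class, the relative deviation inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) bounds every count by twice its mean plus $Cp\ell$, with probability at least $1-e^{-p}$.

For (ii): By Q1, $\mathrm E\exp(cn\|\bar g(\theta)-\mathrm E\bar g(\theta)\|^2)\le e^{Cp}$ for each $\theta$. By Q1 and Q3, $\|\mathrm E\bar g(\theta)\|\le C\|\theta-\theta^*\|$. Jensen's and Markov's inequalities then show that, w.o.p., the average of $nR_n$ over the ball of radius $\sigma$ around $\theta^*$ is at most $Cp$. This ball has volume at least $(c/\sqrt n)^p$, so Jensen's inequality and Q5 give the first bound.

On the domain of the second integral, Q4 gives $n\|\mathrm E\bar g\|^2\ge cp\ell^2$. Hence $\mathrm Ee^{-\psi nR_n}\le e^{-cp\ell^2}$ there. Since $\mathrm{vol}(\Theta)\le n^{Cp}z_*$, Markov's inequality gives the second bound. ■

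Now fix $s\in\{s_0,\dots,s_{J-1}\}$, and let $\varphi_s$ be the $N(0,s^{-1}\mathrm{Id})$ density. If $s>0$, put $\bar\theta=y$. If $s=0$, put $\bar\theta=\theta^*$, and omit $y$, $\varphi_s$ and the integration over $y$ in what follows. Let

$$\mathcal A=\{i:|Y_i-X_i^\top\bar\theta|\le\ell^3r\},\qquad\mathcal A^*=\{i:|Y_i-X_i^\top\bar\theta|\le3\ell^3r\},\qquad\mathsf x_i=\frac{X_i}{b\sqrt{n+s}}=\frac{\ell^5X_i}{\sqrt p}.$$

On $\mathcal E$ we have $\|z_i\|\le C\sigma$ and $\|\mathsf x_i\|\le C\ell^5$, and for every $y$,

$$|\mathcal A^*|\le C\ell^3n\sigma,\qquad\|z_{\mathcal A^*}\|^2\le C\ell^4\sigma,\qquad\|\mathsf x_{\mathcal A^*}\|^2\le C\ell^{14}/\sigma. \tag{A.1}$$

In particular, $\|M-\mathrm{Id}\|\le1/\ell$ for any active set contained in $\mathcal A^*$.

We replace the observations one at a time. Let $M_k$ be the matrix $M$ for the active set $\mathcal A\cap\{1,\dots,k\}$, and let

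$$v_k=\sum_{i\le k}z_i(\xi_i-\tau)+\sum_{i>k}z_i(I_i-\tau).$$

On $\mathcal E$, define measures $\mu_k$ on $(y,\theta,h)\in\Re^p\times B\times\Re^n$ by the densities

$$(\det M_k)^{1/2}\exp\big(-\tfrac12v_k^\top M_kv_k-\tfrac a2\|\theta\|^2\big)\,\varphi_s(y-\theta)\,\varphi_1(h). \tag{A.2}$$

Write $|\mu|$ for total mass. After normalization, $\mu_0$ describes a draw from $Q$ conditioned on $B$, together with a noisy observation $y$ of it. Under $\mu_n$, the conditional density of $(\theta,h_{\mathcal A})$ given $y$ is proportional to $\exp(-H_{s,y,\mathcal A})$. For nonrandom $\phi$ with $|\phi|\le1$, define

$$\|\mu\|_\phi=\iint\Big|\int\phi(\theta)\,\varphi_{n+s}(y'-\theta)\,\mu(y,\theta,h)\,\mathrm d\theta\,\mathrm dh\Big|\,\mathrm dy\,\mathrm dy'.$$

**Lemma 2.** *For each such $\phi$, w.o.p. $\|\mu_n-\mu_0\|_\phi\le\epsilon|\mu_0|$. The constants do not depend on $\phi$.*

**Proof of Lemma 2:**

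Fix $k$ and put $u=v_{k-1}-z_k(I_k-\tau)$. Let $\nu_k$ be (A.2) with $(M_{k-1},u)$ in place of $(M_k,v_k)$. It does not depend on $D_k$. Condition on the other observations, assuming that they satisfy the bounds in $\mathcal E$. Let $\mathrm E_k$ denote expectation over $D_k$, restricted to $\mathcal E$.

Let $\mathcal T=\{\|u\|\le\ell\sqrt p,\ \|\theta-\bar\theta\|\le\ell r\}$. We have $\det M_k\le2^q$ and $\mathrm{vol}(B)\le(C\ell)^pz_*$. The Gaussian factors in (A.2) therefore show that each of $\nu_k$, $\mu_{k-1}$ and $\mu_k$ gives $\mathcal T^c$ mass at most $e^{-cp\ell^2}z_*$.

Put
$$w=M_{k-1}u,\qquad A_1=z_k^\top w,\qquad A_2=z_k^\top M_{k-1}z_k,\qquad f(t)=e^{-tA_1-t^2A_2/2}.$$
At each point of $\mathcal T$, the variable $A_1$ is sub-Gaussian with norm at most $C\ell\sigma$. In particular, $\mathrm E_ke^{C\kappa^2A_1^2}\le2$. Also $A_2\le C\sigma^2$, and $A_2$ does not depend on $(\theta,h)$.

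*Step 1: both densities are nearly affine in the $k$th indicator.* Let $\bar f(t)=(1-t)f(-\tau)+tf(1-\tau)$. Then $\mathrm d\mu_{k-1}/\mathrm d\nu_k=\bar f(I_k)$.

Suppose that $k$ is active. Then $\mathrm d\mu_k/\mathrm d\nu_k=f_\kappa(\xi_k-\tau)$, where

$$f_\kappa(t)=\Big(\frac{\det M_k}{\det M_{k-1}}\Big)^{1/2}\exp\big(-\tfrac12(u+tz_k)^\top M_k(u+tz_k)+\tfrac12u^\top M_{k-1}u\big)\le2f(t).$$

Since $M_k^{-1}+\kappa^2z_kz_k^\top=M_{k-1}^{-1}$, convolution of normal densities gives $\int f_\kappa(t+\kappa h)\varphi_1(h)\mathrm dh=f(t)$. Change variables by (5) on $|h_k|\le\ell$, and bound the tails by the Cauchy–Schwarz inequality. This yields

$$\int f_\kappa(\xi_k-\tau)\,\varphi_1(h_k)\,\mathrm dh_k=\bar f(S_k)+O\big(\epsilon\,e^{C\kappa^2A_1^2}\big).$$

Suppose that $k$ is inactive. Then the density is $f(S_k-\tau)=\bar f(S_k)+O(|S_k-I_k|e^{C|A_1|})$. By (3), $|S_k-I_k|$ is negligible unless $|X_k^\top(\theta-\bar\theta)|>\ell^2r$. At each point of $\mathcal T$, this exception has negligible probability.

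In both cases, up to an error whose $\|\cdot\|_\phi$ seminorm has $\mathrm E_k$-mean at most $\epsilon(|\nu_k|+z_*)$, the difference $\mu_k-\mu_{k-1}$ equals

$$(S_k-I_k)\,[f(1-\tau)-f(-\tau)]\,I_{\mathcal T}\,\nu_k. \tag{A.3}$$

*Step 2: removing the dependence on $Z_k$.* For $t=1-\tau$ and $t=-\tau$, expand $e^{-tA_1}$ to degree $N=\lceil\ell^2\rceil$. The remainder is at most $e^{-N}e^{C|A_1|}$, so it contributes an error of the same size as before.

Expand the powers of $z_k^\top w$ into monomials in $w$. There are at most $n^{2N}$ of them, and each is bounded by $n^N$ on $\mathcal T$. Their coefficients are bounded by one and do not depend on $(\theta,h)$. It remains to bound $\|(S_k-I_k)\,\omega\,I_{\mathcal T}\nu_k\|_\phi$ for each such monomial $\omega$. The factor $\omega I_{\mathcal T}\nu_k$ does not depend on $D_k$.

*Step 3: applying Proposition 1.* Write $\theta=(\theta',\theta'')$, where $\theta'$ corresponds to the $d$ coordinates in Q2. Integrate out $h$, fix $(y,y',\theta'')$, and apply Proposition 1 in $\theta'$ with $L=\ell^4$. The supremum over $t$ in that proposition absorbs $Y_k$ and the other coordinates of $X_k$. After integration over $(y,y',\theta'')$, the bound is

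$$n^Ne^{-\ell^4}\Big[|\nu_k|+C^p\Big(\frac{\ell^{-3}}{\sqrt{n+s}}\Big)^d\iiint\sup_{\theta'}I_B(\theta)\,\varphi_s(y-\theta)\,\varphi_{n+s}(y'-\theta)\,\mathrm d\theta''\mathrm dy\,\mathrm dy'\Big].$$

The product of the two normal densities is $\varphi_{n+2s}(\bar y-\theta)$ times a probability density in $y-y'$, where $\bar y$ is the precision-weighted mean. In the $d$ coordinates of $\theta'$, split the $\bar y$ integral at distance $2\ell\sigma$ from the center of $B$. This bounds it by $(C\ell\sqrt{(n+s)/n})^d$. The other coordinates of $\bar y$ integrate to one, and the range of $\theta''$ has volume at most $C^p(\ell/\sqrt n)^{p-d}$.

The second term in the bracket is therefore at most $C^pn^{-p/2}\ell^{p-3d}\le z_*$, since $d\ge p/2$. As $n^{3N}e^{-\ell^4}$ is negligible, we conclude that

$$\mathrm E_k\|\mu_k-\mu_{k-1}\|_\phi\le\epsilon(|\nu_k|+z_*).$$

*Step 4: summation.* W.o.p., $\nu_k(\mathcal T\cap\{|A_1|>1\})\le|\nu_k|/2$. Where $|A_1|\le1$, we have $\mathrm d\mu_{k-1}/\mathrm d\nu_k\ge c$. Hence, w.o.p.,

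$$|\nu_k|\le C(|\mu_{k-1}|+z_*). \tag{A.4}$$

So w.o.p. $\|\mu_k-\mu_{k-1}\|_\phi\le\epsilon(|\mu_{k-1}|+z_*)$ for all $k$, with a common $\epsilon$. The same holds for $\phi\equiv1$, which gives $|\mu_k|+z_*\le(1+\epsilon)^k(|\mu_0|+z_*)$. Sum over $k$ and use $|\mu_0|\ge z_*$. ■

Put $W=MV$. For $1\le j\le5$, let $\Omega(j)$ be the set on which

$$\|\theta-\theta^*\|<j\ell\sigma/4,\qquad\|\theta-\bar\theta\|<j\ell r,\qquad\max_i|X_i^\top(\theta-\bar\theta)|<j\ell^2r,$$

$$\max_i|h_i|<j\ell,\qquad\|W\|<j\ell^2\sqrt p,\qquad\max_i|z_i^\top W|<j\ell^3\sigma.$$

**Lemma 3.** *W.o.p., $\mu_n(\Omega(1)^c)\le\epsilon|\mu_n|$. For $s=0$, the same holds when the active set is taken to be empty.*

**Proof of Lemma 3:**

The first constraint follows from Lemma 1(ii) and Lemma 2, with $\phi$ an indicator. Lemma 2 and its proof also give $|\nu_n|+z_*\le C|\mu_n|$ w.o.p.

Take $k=n$ in that proof. At each point of $\mathcal T$, the density $\mathrm d\mu_n/\mathrm d\nu_n$ has a bounded second moment over $(D_n,h_n)$, and the inequalities

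$$|X_n^\top(\theta-\bar\theta)|<\ell^2r,\qquad|h_n|<\ell,\qquad|A_1|<\ell^2\sigma$$

fail with negligible probability. By the Cauchy–Schwarz and Markov inequalities, w.o.p. they hold together with $\mathcal T$ outside a set of $\mu_n$-mass $\epsilon|\mu_n|$. When they hold, $\|W\|\le3\ell\sqrt p$. The rank-one update formula for $M_n$ also gives

$$|z_n^\top W|\le2\big(|A_1|+A_2|\xi_n-\tau|\big)<\ell^3\sigma.$$

The definition of $\mu_n$ is symmetric in the observations, so a union bound covers every index.

For the empty active set, $V=\tilde v:=\sum_iz_i(S_i-\tau)$. By (3), residuals larger than $b\ell^4=\sigma/\ell$ contribute negligibly to $\tilde v-v$. On $\mathcal E$, at most $Cn\sigma/\ell$ indices remain, and their matrix $z_{\mathcal J}$ has squared norm at most $C\sigma$. Thus $\|\tilde v-v\|^2\le p$ for all $\theta$, and

$$\tfrac14\|v\|^2-p\le\tfrac12\|\tilde v\|^2\le\|v\|^2+p.$$

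Lemma 1(ii), used with $2\psi$ and $\psi/2$, now gives the first constraint. It also gives $|\mu_n|\ge z_*$ if $c_*$ is small enough. The argument for (A.4) applies directly to $\mathrm d\mu_n/\mathrm d\nu_n=f(S_n-\tau)$ and gives $|\nu_n|\le C|\mu_n|$. The rest of the proof is unchanged. ■

Call an energy *admissible* if it has the form (6) with an active set contained in $\mathcal A^*$, where the term $\eta$ may be dropped for any of the active indices. The sets $\Omega(j)$ are then defined with its own $W$ and $h$.

Let $G=\mathrm E[ZX^\top f_Y(X^\top\theta^*\mid X,Z)]$, the derivative of $\mathrm E\,g$ at $\theta^*$. By Q1, Q3 and Q4, its singular values lie in $[1/K,C]$. Hence the block diagonal matrix

$$\Sigma=\mathrm{diag}\Big(\frac{2\psi nG^\top G+(a+s)\mathrm{Id}}{n+s},\ \mathrm{Id}\Big)$$

has eigenvalues in $[c,C]$.

**Lemma 4.** *W.o.p. the following holds for every $y$ and every admissible $H$. If $x\in\Omega(5)$, and the parameter $\theta'$ of $x'$ satisfies $\|\theta'-\theta^*\|\le11/\ell$, then*

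$$\|\nabla H(x')-\nabla H(x)-\Sigma(x'-x)\|\le C\|x'-x\|/\ell.$$

**Proof of Lemma 4:**

Let $\mathsf G=[\sqrt{2\psi n/(n+s)}\,G,\ 0]$. We claim that

$$\|\nabla V-\mathsf G\|\le C/\ell,\qquad\|\nabla^2(W_0^\top V)\|\le C/\ell. \tag{A.5}$$

The claim is uniform over $\|\theta-\theta^*\|\le11/\ell$, all $h$, and all constant vectors $W_0$ that satisfy the last two constraints of $\Omega(5)$.

First consider the part $\tilde v$ of $V$. For unit vectors $e$ and $e'$, its derivatives involve sums of

$$T_i=(e'^\top Z_i)(e^\top X_i)\,S'(u_i),\qquad T_i'=\frac{z_i^\top W_0}{5\ell^3\sigma}\,(e^\top X_i)^2S''(u_i),$$

where $u_i=(X_i^\top\theta-Y_i)/b$. We may truncate the fraction to $[-1,1]$ and then let $W_0$ range over a nonrandom ball.

Integrating over $Y_i$ first, Q1, Q3 and (3) show that both variables have $j$th absolute moment at most $j!\,C^jb$. Since $\int S'=1$, $\int S''=0$ and $f_Y$ is Lipschitz,

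$$\mathrm ET_i=b\,[e'^\top Ge+O(1/\ell)],\qquad\mathrm ET_i'=O(b^2).$$

On $\mathcal E$, the sums are $n^C$-Lipschitz in $(\theta,e,e',W_0)$. Bernstein's inequality on a net of size $e^{Cp\ell}$ bounds their deviations uniformly by $C(\sqrt{nbp\ell}+p\ell)$, w.o.p. In the coordinates $x$, this gives

$$\|\nabla\tilde v-\mathsf G\|\le C/\ell+C\ell^6\sqrt\sigma,\qquad\|\nabla^2(W_0^\top\tilde v)\|\le C\ell^{14}\sqrt\sigma.$$

The remaining part of $V$ is a sum of terms $z_i(\kappa h_i+\eta(h_i,S_i))$ or $z_i\kappa h_i$, over a subset of $\mathcal A^*$. By (A.1), its contributions to the two norms in (A.5) are at most

$$C\|z_{\mathcal A^*}\|\Big(\kappa+\frac\ell\kappa\|\mathsf x_{\mathcal A^*}\|\Big)\le C\ell^{22}\sqrt\sigma+C\ell^{-10},\qquad C\ell^3\sigma\,\frac\ell\kappa\big(1+\|\mathsf x_{\mathcal A^*}\|^2\big)\le C\ell^{-2}.$$

This proves (A.5). The gradient of $V^\top MV/2$ changes between $x$ and $x'$ by

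$$\nabla V(x')^\top M\,[V(x')-V(x)]+[\nabla V(x')-\nabla V(x)]^\top W(x).$$

By (A.5) with $W_0=W(x)$, this equals $\mathsf G^\top\mathsf G(x'-x)+O(\|x'-x\|/\ell)$. The quadratic terms of (6) supply the rest of $\Sigma$. ■

**Lemma 5.** *On $\mathcal E$, every admissible energy satisfies (7) on $\Omega(4)$, with $\beta=\ell^{100}$ and any $m\le\ell$.*

**Proof of Lemma 5:**

On $\Omega(4)$, each $\xi_i$ is an analytic function of $(h_i,u_i)$, bounded by $C\kappa\ell$ on a complex neighborhood of radius one. By Cauchy's estimates, $\nabla^j\xi_i$ is a sum of at most $2^j$ tensor products of the vectors $\mathsf x_i$ and $\mathsf e_i$, with coefficients at most $C\kappa\ell\,j!$. Here $\mathsf e_i$ is the coordinate vector of $h_i$.

If $i\notin\mathcal A^*$, then $|u_i|\ge\ell^5$, and (3) gives these coefficients an extra negligible factor. The contributions of such indices are absorbed in the bounds below.

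For vectors $a_i$, tensors $B_i$ and scalars $t_i$, we have

$$\Big\|\sum_{i\in\mathcal J}t_i\,a_i\otimes B_i\Big\|_F\le\|a_{\mathcal J}\|\,\|t\|\,\max_i\|B_i\|_F.$$

Put $\Gamma=\ell^{28}$ and $L=1+\|\mathsf x_{\mathcal A^*}\|$, and let $\partial_w$ be the derivative in direction $w$. Apply the last inequality to each pattern of tensor factors. For constant vectors $w$ and $W_0$, and $j\le2\ell$, we obtain

$$\begin{aligned}\|\nabla^j(W_0^\top V)\|_F&\le\Gamma^j\big(1+L\|z_{\mathcal A^*}\|\big)\|W_0\|&&(j\ge1),\\ \|\nabla^j\partial_wV\|_F&\le\Gamma^{j+1}\big(1+L\|z_{\mathcal A^*}\|\big)\|w\|&&(j\ge0),\\ \|\nabla^j\partial_w(W_0^\top V)\|_F&\le\Gamma^{j+1}L^2\max_i|z_i^\top W_0|\,\|w\|&&(j\ge1).\end{aligned}$$

By (A.1), $L\|z_{\mathcal A^*}\|\le C\ell^9$. On $\Omega(4)$ we also have $L^2\max_i|z_i^\top W|\le C\ell^{17}$.

Now differentiate $(\partial_wV)^\top MV$ a further $j$ times. When no derivative falls on the last factor, use the third bound with $W_0=W(x)$. For each other term, use the first two bounds. The total is at most $C2^j\ell^{18}\Gamma^{j+1}\|w\|$. Adding the quadratic terms of (6) leaves this below $\ell^{100j}\|w\|$. ■

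**Proof of Theorem 1:**

Take $s=0$. Integrating Lemma 4 along segments gives (4), with a constant $m=c$, for $x\in\Omega(2)$ and all $x'$ whose parameter lies in $B$.

The functions defining $\Omega(j)$, divided by their thresholds, are $n^C$-Lipschitz. So there is an $n^C$-Lipschitz cutoff equal to one on $\Omega(1)$ and to zero outside $\Omega(2)$. By Lemma 3 and Proposition 2, the normalized law of $x$ under $\mu_n$ is w.o.p. within $\epsilon$ of a $c$-strongly log-concave law.

Let $\hat Q$ be the $\theta$-marginal of that law. It is $cn$-strongly log-concave, because marginalization preserves strong log-concavity (Brascamp and Lieb 1976). On the exceptional event, take $\hat Q=N(0,(cn)^{-1}\mathrm{Id})$.

Lemma 2, applied to $\phi$ and to $1$, compares the normalized expectations of $\phi$ under $\mu_n$ and $\mu_0$. Lemma 1(ii) shows that $Q(B^c)$ is negligible w.o.p. Since $\phi$ is bounded, the bound in expectation follows. ■

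**Proof of Theorem 2:**

For (i): There are $O(\ell)$ calls to HMC, each with polylogarithmically many gradient evaluations. We apply $M$ through $\lceil\ell^2\rceil$ terms of its Neumann series. We evaluate $\alpha$, and $S$ on $[-\ell^5,\ell^5]$, together with their first derivatives, by Taylor polynomials of polylogarithmic degree. Outside that interval we replace $S$ by the indicator and $S'$ by zero.

One gradient therefore costs $np$ times a fixed power of $\ell$. On $\mathcal E$, its error is negligible at all points of norm at most $n^C$, which H3 permits.

For (ii): Assume that $\|\theta_{\rm p}-\theta^*\|\le1/\ell$. We apply Proposition 4 with $\Omega=\Omega(4)$ and $R=10\sqrt n/\ell$.

On $\Omega$, by (A.1) and (A.5), both $\|h\|$ and $\|\nabla H\|$ are at most $C\ell^3\sqrt{n\sigma}$, and $\sqrt{n+s}\,\|\theta-\bar\theta\|\le4\ell\sqrt p$. This gives H1 for each starting point below. Lemma 5 gives (7), and Lemma 4 gives H3 when the algorithm uses the gradient of the reference energy. Condition H2 holds whenever $\Omega(2)$ has all but a negligible part of the mass.

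*The preliminary call.* By the second part of Lemma 3 and Proposition 4, with probability $1-n^{-\omega(1)}$,

$$\|\hat\theta-\theta^*\|\le\ell\sigma,\qquad\max_i|X_i^\top(\hat\theta-\theta^*)|\le2\ell^2\sigma.$$

The set $\mathcal A'$ used by the algorithm at stage $0$ then satisfies $\mathcal A\subset\mathcal A'\subset\mathcal A^*$.

*Stage $0$.* The algorithm uses $\mathcal A'$, whereas Lemma 2 uses $\mathcal A$. Put $\mathcal B=\mathcal A'\setminus\mathcal A$. Let $H'$ be the algorithm's energy, and let $H^+$ be obtained from it by dropping $\eta$ on $\mathcal B$. We take $H^+$ as the reference energy.

Integrating out $h_{\mathcal B}$ from $e^{-H^+}$ gives a constant multiple of $\exp(-H_{0,0,\mathcal A})$, by convolution of normal densities. Completing the square shows that, given $(\theta,h_{\mathcal A})$:

- $h_{\mathcal B}$ is normal with mean $-\kappa z_{\mathcal B}^\top W$ and covariance at most $\mathrm{Id}$;
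- the vector $W^+$ belonging to $H^+$ is normal with mean $W$ and covariance at most $\mathrm{Id}$.

By Lemma 3 and normal tail bounds, the set $\Omega(2)$ for $H^+$ has all but negligible mass. This is H2.

On the set $\Omega(4)$ for $H^+$, the quantities $S_i-I_i$ and $\nabla S_i$ are negligible for $i\in\mathcal B$. Since $\eta(h,0)=\eta(h,1)=0$, the gradients of $H'$ and $H^+$ differ negligibly there, and so do their vectors $W$. Thus Lemma 4 for $H'$ gives H3 for $H^+$. With probability $1-n^{-\omega(1)}$, stage $0$ returns a point within $n^{-\omega(1)}$ of a draw from the normalized $\theta$-marginal of $\mu_n$.

*Later stages and accumulation of errors.* Consider the ideal experiment in which a single $\theta\sim Q$ generates the observations $y'$ at every stage. For $j\ge1$, the variable $y_j$ has law $N(\theta,s_j^{-1}\mathrm{Id})$ given $\theta$, and is sufficient for $\theta$. So, given the data, $(y_j)$ is a Markov chain.

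By Lemma 1(ii) and Lemma 2 with $\phi\equiv1$, the ideal joint law of $(y_j,y')$ is w.o.p. within $\epsilon$ in total variation of the law generated by $\mu_n$. The conditional laws of $y'$ are therefore within $\epsilon$ on average over the ideal $y_j$. At stage $0$, the same holds for the law of $y'$ alone.

For $j\ge1$, the algorithm uses exactly the active set of Lemma 2. By Lemma 3, H2 holds for $\mu_n(\cdot\mid y_j)$ outside a set of $y_j$ with negligible ideal probability, so Proposition 4 applies.

A displacement of $n^{-\omega(1)}$ in $\theta$ changes the law of $y'$ by $n^{-\omega(1)}$ in total variation, because $n+s_j\le n^C$. Couple the algorithm and the ideal chain successively over the $J$ stages. W.o.p. over the data, we get

$$d_{TV}\big(\tilde Q,\ Q*N(0,s_J^{-1}\mathrm{Id})\big)\le n^{-\omega(1)}.$$

*Removing the last noise.* Take $s=0$ and $k=1$ in the proof of Lemma 2. We have $\mathrm d\mu_0/\mathrm d\nu_1\le e^{|A_1|}$, and $A_1$ does not depend on $Y_1$. By Q3, (A.4) and symmetry,

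$$\mathrm E\,Q(|Y_i-X_i^\top\theta|\le t)\le Ct+\epsilon\qquad\text{for all }i\text{ and }t>0.$$

Let $\theta\sim Q$ and, independently, $\delta\sim N(0,s_J^{-1}\mathrm{Id})$. W.o.p., $\max_i|X_i^\top\delta|\le n^{-A-3}$, the point $\theta+\delta$ lies in $\Theta$, and the log prior changes by at most $n^{-A-3}$. By the last display, no indicator $I_i$ changes, except with probability $O(n^{-A-2})$. Writing $Q(\theta)$ for the density,

$$\mathrm E\,d_{TV}\big(Q*N(0,s_J^{-1}\mathrm{Id}),\,Q\big)\le\mathrm E\Big(1-\frac{Q(\theta+\delta)}{Q(\theta)}\Big)_+=O(n^{-A-2}).$$

This proves (ii).

For (iii): When $Z=X$, the vector $\bar g$ is a subgradient of the convex average check loss

$$L_n(\theta)=\frac1n\sum_i(Y_i-X_i^\top\theta)\big(\tau-I_i(\theta)\big),$$

and $\|\bar g\|\le C\sqrt\ell$ on $\mathcal E$. The matrix $G$ is now positive definite. On the sphere $\|\theta-\theta^*\|=1/(2\ell)$, the difference $L_n(\theta)-L_n(\theta^*)$ has mean at least $c\ell^{-2}$ and sub-Gaussian fluctuations of order at most $n^{-1/2}$. A net argument shows that w.o.p. it is at least $c\ell^{-2}$ on the whole sphere. By convexity,

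$$(\theta-\theta^*)^\top\bar g(\theta)\ge c\|\theta-\theta^*\|/\ell\qquad\text{whenever }\|\theta-\theta^*\|\ge1/(2\ell).$$

We use the subgradient method with geometrically decreasing steps (Goffin 1977). Put $\theta_0=0$, $\rho_k=n(1-\ell^{-5})^k$ and $\theta_{k+1}=\theta_k-\ell^{-3}\rho_k\,\bar g(\theta_k)$. Suppose that $\|\theta_k-\theta^*\|\le\rho_k$ and $\rho_k>1/\ell$.

If $\|\theta_k-\theta^*\|\le\rho_k/2$, the next distance is at most $\rho_k(1/2+C\ell^{-5/2})\le\rho_{k+1}$. Otherwise its square is at most $\rho_k^2(1-c\ell^{-4}+C\ell^{-5})\le\rho_{k+1}^2$. After $O(\ell^6)$ steps, each of cost $O(np)$, we reach $\rho_k\le1/\ell$. This $\theta_k$ is the required pilot. ■
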